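# Tower height of the regularity lemma in multi-colored and weighted graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the tower height in the multi-colored regularity lemma when a partition is measured by its total irregularity. For all $K$ and all sufficiently small $\varepsilon$, achieving irregularity at most $\varepsilon$ in each of $K$ graphs takes, in the worst case, a number of classes that is a tower of height $\Theta(K/\varepsilon^2)$. If the graphs are edge-disjoint and their irregularities must sum to at most $\varepsilon$, the height is $\Theta(\varepsilon^{-2}\log(K+1))$. We also treat weights in any bounded subset of a finite-dimensional normed space, and show that the best convex energy gives the true height, up to absolute constant factors in the height and in $\varepsilon$. These results limit the partition step of Czygrinow's approximation scheme for the dispersion problem. They do not apply to schemes based on weak regularity.

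*Keywords:* Regularity lemma; Weighted graph; Lower bound; Dispersion problem

## 1. Introduction

Let $G_1,\dots,G_K$ be graphs on a common set $V$ of $n$ vertices. The multi-colored form of Szemerédi's lemma [13,8] provides one partition of $V$ that is regular in all of them and has a bounded number of classes. In [2], Czygrinow applied it to the weight classes of a graph with weights in $\{1,\dots,K\}$ and obtained an approximation scheme for the dense case of the dispersion problem. He noted that the scheme is polynomial neither in $K$ nor in the accuracy. We ask how many classes such a partition really needs.

Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and round non-integer arguments down. For one graph, Gowers [7] proved that a tower of height polynomial in $1/\varepsilon$ is necessary, and other proofs were given in [1,9]. In [5], Fox and Lovász found the order of the height, $\Theta(\varepsilon^{-2})$, for the measure of irregularity defined below. For sparse notions of regularity, Moshkovitz and Shapira [10,11] constructed graphs that need a height logarithmic in the inverse density. For $K$ graphs, the usual proof multiplies the height by $K$. We know of no earlier lower bound matching this factor.

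In this paper, we show that the factor is necessary. Let $\omega$ be a symmetric map from $V\times V$ to a real normed space. A graph is identified with its adjacency function. Put $\omega(S,T)=\sum_{x\in S,y\in T}\omega(x,y)$ and $d(S,T)=\omega(S,T)/(|S||T|)$. The *irregularity* of a pair of sets and of a partition $\mathcal Q$ are

$$\operatorname{irr}(A,B)=\frac1{n^2}\max_{S\subseteq A,\,T\subseteq B}\bigl\|\omega(S,T)-d(A,B)|S||T|\bigr\|,\qquad \operatorname{irr}_\omega(\mathcal Q)=\sum_{(A,B)\in\mathcal Q^2}\operatorname{irr}(A,B).$$

Throughout, $c>0$ is a sufficiently small absolute constant.

**Theorem 1.** *Let $K\ge1$ and $0<\varepsilon\le c$.*

1. *Any $K$ graphs on a common vertex set have a partition into at most $\operatorname{tow}(4K/\varepsilon^2+2)$ classes whose irregularity is at most $\varepsilon$ in each graph.*
2. *For infinitely many $n$, there are $K$ graphs on $n$ vertices for which every such partition has at least $\operatorname{tow}(cK/\varepsilon^2)$ classes.*

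For the classical form of the lemma, quoted as Theorem 5 in [2], it follows that the height is linear in $K$ for each small fixed $\varepsilon$ (Corollary 7).

The graphs in Theorem 1 may overlap. The weight classes of one weighted graph do not, and for them the dependence on $K$ is different.

**Theorem 2.** *Let $K\ge1$ and $0<\varepsilon\le c$.*

1. *Any $K$ edge-disjoint graphs $G_1,\dots,G_K$ have a partition $\mathcal Q$ with $\sum_l\operatorname{irr}_{G_l}(\mathcal Q)\le\varepsilon$ and at most $\operatorname{tow}(c^{-1}\varepsilon^{-2}\log(K+1))$ classes.*
2. *For some such graphs, at least $\operatorname{tow}(c\varepsilon^{-2}\log(K+1))$ classes are needed, even if we only require every union of the $G_l$ to have irregularity at most $\varepsilon$.*

The first upper bound comes from the mean square density and the second from entropy. Our third theorem says that some convex function gives the right answer for every set of weights.

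Let $\Lambda$ be a nonempty bounded subset of a finite-dimensional normed space, with convex hull $C$. Let $M_\Lambda(\varepsilon)$ be the least $M$ such that every symmetric $\omega:V\times V\to\Lambda$ has a partition with at most $M$ classes and irregularity at most $\varepsilon$. A *$\rho$-energy* is a convex function $\Phi:C\to[0,R]$ such that

$$\tfrac12\bigl(\Phi(z+h)+\Phi(z-h)\bigr)\ge\Phi(z)+1\qquad\text{whenever } z\pm h\in C,\ \|h\|\ge\rho .$$

Let $R_\Lambda(\rho)$ be the infimum of the numbers $R$ for which a $\rho$-energy exists.

**Theorem 3.** *For every such $\Lambda$ and every $\varepsilon>0$,*

$$\operatorname{tow}\bigl(cR_\Lambda(\varepsilon/c)\bigr)\le M_\Lambda(\varepsilon)\le\operatorname{tow}\bigl(R_\Lambda(\varepsilon/2)+2\bigr).$$

The constant $c$ does not depend on the norm, the dimension or $\Lambda$.

To return to dispersion, let $G_l$ consist of the edges of weight $l$, so that $\omega=\sum_l lG_l$. The analysis in [2] estimates the weight of a set from the densities of a partition, one weight class at a time. In our notation, this bounds the error by $n^2\sum_l l\operatorname{irr}_{G_l}(\mathcal Q)$. Treating the weights together bounds it by $n^2\operatorname{irr}_\omega(\mathcal Q)$.

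**Corollary 4.** *Let the edge weights lie in $\{1,\dots,K\}$ and let $0<\eta\le c/2$. The worst-case number of classes needed for $\sum_l l\operatorname{irr}_{G_l}(\mathcal Q)\le\eta$ is a tower of height $\Theta(K^2\eta^{-2}\log(K+1))$. For $\operatorname{irr}_\omega(\mathcal Q)\le\eta$, the height is $\Theta(K^2\eta^{-2})$.*

The second assertion is a rescaling of [5]. Comparing the two shows that separating the weights costs exactly a logarithmic factor in the height. These are bounds on partitions, not on all algorithms for dispersion: the weak partitions of Frieze and Kannan [6] avoid towers.

Theorem 3 also shows that every exponent $p\ge2$ occurs as a tower height, and identifies the spaces in which a regularity lemma holds at all.

**Corollary 5.**

1. *Fix $2\le p<\infty$ and let $\Lambda$ be the unit ball of $\ell_p^K$. For sufficiently small $\varepsilon$, $M_\Lambda(\varepsilon)$ is a tower of height $\Theta_p(\min\{\varepsilon^{-p},K^{1-2/p}\varepsilon^{-2}\})$.*
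2. *A Banach space has an equivalent uniformly convex norm if and only if, for each $\varepsilon>0$, the numbers $M_\Lambda(\varepsilon)$ are bounded over all finite subsets $\Lambda$ of its unit ball.*

Our nested partitions and sign patterns follow [7,9]. The use of a stopped random walk, and the idea of collecting irregularity from many levels at once, come from [5]. Entropy appears in regularity arguments in [14,4,10], and the passage between martingales and convex functions goes back to [3,12].

We add two ingredients. Lemma 11 forces refinement along a vector-valued martingale, with no dependence on the dimension. Lemma 12 removes the accumulated error before we pass to the next graph, so that the errors of the $K$ graphs do not add up. The proofs do not use the theorem of [5], which is the case $K=1$.

Section 2 contains the upper bounds and the comparison with the classical definition. Section 3 contains the construction and the lower bounds.

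## 2. The regularity lemma

We begin with the notion used in [2].

**Definition 6.** A pair $(A,B)$ of disjoint vertex sets is *$\varepsilon$-regular* in a graph if $|d(S,T)-d(A,B)|\le\varepsilon$ whenever $S\subseteq A$, $T\subseteq B$, $|S|\ge\varepsilon|A|$ and $|T|\ge\varepsilon|B|$. A partition into $t$ classes is *$\varepsilon$-regular* if the class sizes differ by at most one and at most $\varepsilon t^2$ pairs of distinct classes fail to be $\varepsilon$-regular.

Let $L(\varepsilon,K)$ be the least $L$ such that any $K$ graphs on a sufficiently large vertex set have a common $\varepsilon$-regular partition with $1/\varepsilon\le t\le L$. The standard proof (see [8]) gives $L(\varepsilon,K)\le\operatorname{tow}(O(K/\varepsilon^5))$.

**Corollary 7.** *For $0<\varepsilon\le c/13$, we have $L(\varepsilon,K)\ge\operatorname{tow}(cK/(13\varepsilon)^2)$.*

**Proof.** An $\varepsilon$-regular pair has $\operatorname{irr}(A,B)\le\varepsilon|A||B|/n^2$. There are at most $2\varepsilon t^2+t$ other ordered pairs, and each contributes at most $4/t^2$. So an $\varepsilon$-regular partition with $t\ge1/\varepsilon$ has irregularity at most $13\varepsilon$. Apply Theorem 1. $\square$

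For this definition we therefore determine the dependence of the height on $K$, but not its dependence on $\varepsilon$.

We now prove the upper bounds, all by the usual refinement argument.

**Proof of the upper bounds in Theorems 1–3.** We start with Theorem 3. Put $\rho=\varepsilon/2$ and begin with the trivial partition. While $\operatorname{irr}_\omega(\mathcal Q)>\varepsilon$, choose sets $S,T$ attaining $\operatorname{irr}(A,B)$ for every pair of classes, and refine $\mathcal Q$ by all these sets. For a $\rho$-energy $\Phi$, define the index of $\mathcal Q$ as

$$n^{-2}\sum_{A,B}|A||B|\,\Phi(d(A,B)).$$

Fix a pair $(A,B)$ and put

$$z=d(A,B),\qquad p=\frac{|S||T|}{|A||B|},\qquad u=\frac{\omega(S,T)-z|S||T|}{|A||B|}.$$

If $u\ne0$, then $0<p<1$. By Jensen's inequality, the refinement raises the average of $\Phi$ over $A\times B$ by at least

$$p\,\Phi\Bigl(z+\frac up\Bigr)+(1-p)\,\Phi\Bigl(z-\frac u{1-p}\Bigr)-\Phi(z)\ \ge\ \Phi(z+u)+\Phi(z-u)-2\Phi(z).$$

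The right side is nonnegative and convex in $u$, and it vanishes at $u=0$. Hence it is at least $2\|u\|/\rho$ when $\|u\|\ge\rho$. In every case, the gain is at least $2(\|u\|/\rho-1)$.

The weighted average of $\|u\|$ is $\operatorname{irr}_\omega(\mathcal Q)>2\rho$, so the index grows by at least $2$. Thus there are at most $R_\Lambda(\rho)$ rounds. A round turns $t$ classes into $t'\le t4^t$ classes, and $4t'\le2^{4t}$. This gives the bound in Theorem 3.

For Theorem 1, take $\Lambda=\{0,1\}^K$ with the maximum norm, and $\Phi(z)=\|z\|_2^2/\rho^2$.

For Theorem 2, give the remaining pairs color $0$. Let $d_{\mathcal Q}(x,y)$ be the distribution of colors on the pair of classes containing $(x,y)$. While $\sum_l\operatorname{irr}_{G_l}(\mathcal Q)>\varepsilon$, refine by the maximizing sets of all $K$ graphs to obtain $\mathcal Q'$. The average of $\|d_{\mathcal Q'}-d_{\mathcal Q}\|_1$ then exceeds $\varepsilon$.

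The average entropy drops by the average relative entropy of $d_{\mathcal Q'}$ with respect to $d_{\mathcal Q}$. By Pinsker's inequality, this is at least $\varepsilon^2/2$. So there are at most $2\varepsilon^{-2}\ln(K+1)$ rounds. In each of them $t'\le t4^{Kt}$, and hence $4Kt'\le2^{4Kt}$. $\square$

For edge-disjoint graphs, $\|z\|_2^2\le1$. So height $O(\varepsilon^{-2})$ suffices if each graph separately is to have irregularity at most $\varepsilon$. The logarithm in Theorem 2 comes from combining the colors.

## 3. Construction

In this section, we build the weighted graphs and prove the lower bounds. We need a standard code and a class of martingales.

**Lemma 8.** *If $m\ge256$ is divisible by $8$, there is a set $\Omega\subseteq\{-1,1\}^m$ of size $2^{m/8}$ such that:*

1. *any two distinct coordinates of a uniform element of $\Omega$ are independent fair signs;*
2. *any two distinct elements differ in at least $m/4$ coordinates.*

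**Proof.** Choose $a_1,\dots,a_m\in\mathbb F_2^{m/8}$ independently and uniformly, and take the words $((-1)^{\langle v,a_i\rangle})_{i\le m}$ for $v\in\mathbb F_2^{m/8}$. The $a_i$ are distinct and nonzero except with probability at most $m^22^{-m/8}$. By Hoeffding's inequality, every $v\ne0$ has $\langle v,a_i\rangle=1$ for at least $m/4$ indices, except with probability at most $(2/e)^{m/8}$. These two probabilities sum to less than one. $\square$

**Definition 9.** Let $C$ be a convex set. A *$\delta$-walk* of length $N$ in $C$ starts at a fixed point $z_0\in C$. At stage $j$, it draws a pair of vectors $(u_j,h_j)$ from a finitely supported distribution, which may depend on the history and under which $u_j$ has mean zero. It then draws an independent fair sign $\sigma_j$ and moves to

$$z_j=z_{j-1}+u_j+\sigma_jh_j .$$

We require that always $z_j\in C$, $\|h_j\|\in\{0,\delta\}$ and $\|z_j-z_{j-1}\|\le4^j\delta$.

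Averaging over the two signs shows that $\|u_j\|\le4^j\delta$.

**Construction**

1. Put $m_0=2^{400}$ and $m_j=m_{j-1}2^{m_{j-1}/8}$. Let $\Omega_j$ be given by Lemma 8 with $m=m_{j-1}$. For a positive integer $q$, let
$$V=[m_0]\times\Omega_1\times\dots\times\Omega_N\times[q].$$
Let $\mathcal P_j$ be the partition of $V$ according to the coordinates $x_0,\dots,x_j$. Its $m_j$ equal parts are called *cells*.
2. Index the coordinates of $\Omega_j$ by the cells of $\mathcal P_{j-1}$. For $X,Y\in\mathcal P_{j-1}$, $x\in X$ and $y\in Y$, put
$$\sigma_j(x,y)=x_j(Y)\,y_j(X).$$
3. Given a $\delta$-walk, put $\omega_0\equiv z_0$. Before stage $j$, all pairs in a product $X\times Y$ of cells of $\mathcal P_{j-1}$ have the same history. Draw $(u_j,h_j)$ from the corresponding distribution, once for each unordered pair $\{X,Y\}$ (allowing $X=Y$), independently for different pairs. Put
$$\omega_j=\omega_{j-1}+u_j+\sigma_jh_j .$$

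We call $\omega=\omega_N$ a *realization* of the walk. It is symmetric and takes values in $C$. If $x,y$ are independent uniform vertices, then, over the choice of $x,y$ and the draws, the history of $(x,y)$ has the law of the walk.

Let $\mu$ be the uniform probability measure on $V$. All integrals are taken with respect to $\mu$.

Let $\mathcal Q$ be a partition of $V$. A class $A$ is *$j$-pure* if some cell $X\in\mathcal P_j$ contains at least $0.95|A|$ of its vertices. In that case $A\cap X$ is its *$j$-core*. Let $f_j=f_j(\mathcal Q)$ be the total measure of the classes that are not $j$-pure, and let $U_j$ be the union of all $j$-cores. A $j$-pure class is also $(j-1)$-pure, and

$$f_j\le1/20\quad\Longrightarrow\quad\mu(U_j)\ge0.9. \tag{1}$$

Our first lemma says that a class is irregular if its vertices behave differently towards the cores.

**Lemma 10.** *Let $\omega$ be any symmetric map on $V\times V$, let $A\in\mathcal Q$, let $z$ be a vector, and let $g:V\to[-1,1]$. For each $Y\in\mathcal P_j$, let $\varphi_Y$ be a linear functional of norm at most one. Define $F:A\to\mathbb R^{\mathcal P_j}$ by*

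$$F_Y(x)=\int_{U_j\cap Y}\varphi_Y(\omega(x,y)-z)\,g(y)\,dy.$$

*Suppose that $A$ is divided into groups of at most $0.95|A|$ vertices each, and that $F^*:A\to\mathbb R^{\mathcal P_j}$ satisfies $\|F^*(x)-F^*(x')\|_1\ge0.3\delta$ whenever $x,x'$ lie in different groups. Then*

$$\frac{\delta\mu(A)}{200}\le4\sum_{B\in\mathcal Q}\operatorname{irr}(A,B)+\int_A\|F-F^*\|_1 .$$

**Proof.** For a functional $\varphi$ of norm at most one and a function $g':B\to[-1,1]$, we have

$$\int_A\Bigl|\int_B\varphi\bigl(\omega(x,y)-d(A,B)\bigr)g'(y)\,dy\Bigr|\,dx\le4\operatorname{irr}(A,B). \tag{2}$$

Indeed, replace the absolute value by a sign depending on $x$, and split this sign and $g'$ into positive and negative parts. Each of the four resulting terms is bilinear in two $[0,1]$-valued functions, so its absolute value is largest at indicator functions.

The set $U_j\cap Y$ is the disjoint union of the cores contained in $Y$. In the definition of $F$, replace $\omega(x,y)$ by $d(A,B)$ on the core of each class $B$. This gives a vector $v$ that does not depend on $x$. By (2),

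$$\int_A\|F-v\|_1\le4\sum_B\operatorname{irr}(A,B).$$

On the other hand, all $x$ with $\|F^*(x)-v\|_1<0.15\delta$ lie in one group. Therefore

$$\int_A\|F^*-v\|_1\ge0.05\cdot0.15\,\delta\mu(A)\ge\delta\mu(A)/200.$$

The triangle inequality completes the proof. $\square$

The next lemma carries purity across an interval of stages. Each class is tested at the stage where it first ceases to be pure.

**Lemma 11.** *Let $0\le a<b\le N$. Suppose that a $\delta$-walk has $h_j\ne0$ for all $a<j\le b$ with probability at least $1-10^{-5}$. Then it has a realization $\omega$ such that, for every partition $\mathcal Q$,*

$$\operatorname{irr}_\omega(\mathcal Q)\le10^{-5}\delta\ \text{ and }\ f_a\le1/40\quad\Longrightarrow\quad f_b\le1/20.$$

**Proof.** We first choose the realization. For $X,Y\in\mathcal P_{j-1}$, let $\varphi_{X,Y}$ be a functional of norm at most one, determined by $h_j(X,Y)$, such that

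$$\varphi_{X,Y}(h_j(X,Y))=\|h_j(X,Y)\|.$$

For a real function $W$ on $V\times V$, let $\|W\|_\square$ be the maximum of $\iint W(x,y)s(x)g(y)\,dx\,dy$ over all $s,g:V\to[-1,1]$. Put

$$Z=\sum_{j=1}^N\ \sum_{X,Y\in\mathcal P_{j-1}}\bigl\|\varphi_{X,Y}\circ(\omega-\omega_j)\bigr\|_\square .$$

Fix $j,X,Y$ and $i>j$, and let $W=\varphi_{X,Y}\circ(\omega_i-\omega_{i-1})$. Two applications of the Cauchy–Schwarz inequality give

$$\|W\|_\square^4\le\int W(x,y)W(x',y)W(x,y')W(x',y')\,dx\,dx'\,dy\,dy'.$$

Condition on the draws before stage $i$, which fix $\varphi_{X,Y}$, and on the cells of $\mathcal P_{i-1}$ containing $x,x',y,y'$. These four cells are distinct except with probability at most $6/m_{i-1}$. When they are distinct, the four relevant draws at stage $i$ are independent. By Lemma 8(1), applied to $x_i$ and $x'_i$, the four signs $\sigma_i$ are fair, and are independent of each other and of these draws. So the four factors are independent and have mean zero. Since $|W|\le4^i\delta$, we obtain

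$$\mathbb E\|W\|_\square\le2\cdot4^i\delta\,m_{i-1}^{-1/4}.$$

Using $m_{i-1}\ge m_{i-2}^{16}$ and $m_{i-1}\ge2^{400i}$, we conclude that

$$\mathbb EZ\le\sum_{i\ge2}i\,m_{i-2}^2\cdot2\cdot4^i\delta\,m_{i-1}^{-1/4}\le\delta\sum_{i\ge2}2i\,4^i\,2^{-50i}\le10^{-6}\delta .$$

Let $I$ be the set of pairs $(x,y)$ with $h_j(x,y)=0$ for some $a<j\le b$. Its expected measure is at most $10^{-5}$. By Markov's inequality, we can fix a realization with

$$Z\le3\cdot10^{-6}\delta,\qquad(\mu\times\mu)(I)\le3\cdot10^{-5}. \tag{3}$$

Suppose now that $\mathcal Q$ satisfies the two hypotheses but $f_b>1/20$. Let $r$ be the first index with $f_r>1/20$, so that $a<r\le b$. Let $\mathcal A$ be the family of classes that are $a$-pure but not $r$-pure. Their total measure exceeds $1/40$.

Fix $A\in\mathcal A$. Let $j=j(A)\in(a,r]$ be the first index for which $A$ is not $j$-pure, and let $X=X(A)\in\mathcal P_{j-1}$ contain its $(j-1)$-core. Put $U=U_{j-1}$. By (1) and the choice of $r$, we have $\mu(U)\ge0.9$. For $Y\in\mathcal P_{j-1}$ and $x\in A$, define

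$$F_Y(x)=\int_{U\cap Y}\varphi_{X,Y}(\omega(x,y)-z_0)\,y_j(X)\,dy.$$

Writing $X'$ for the cell of $\mathcal P_{j-1}$ that contains $x$, define

$$F^*_Y(x)=\begin{cases}\delta\,x_j(Y)\,\mu(U\cap Y),&X'=X,\\[4pt] \varphi_{X,Y}(h_j(X',Y))\,x_j(Y)\displaystyle\int_{U\cap Y}y_j(X')\,y_j(X)\,dy,&X'\ne X.\end{cases}$$

As groups, take $A\setminus X$ and the intersections of $A$ with the cells of $\mathcal P_j$ inside $X$. Each group has at most $0.95|A|$ vertices.

If $x,x'\in X$ lie in different groups, then Lemma 8(2) gives

$$\|F^*(x)-F^*(x')\|_1\ge2\delta(0.25-0.1)=0.3\delta.$$

For $x\in X$, we also have $\|F^*(x)\|_1\ge0.9\delta$. For $x\notin X$, Lemma 8(1) gives $\int_Yy_j(X')y_j(X)\,dy=0$, and hence $\|F^*(x)\|_1\le\delta\mu(V\setminus U)\le0.1\delta$. So Lemma 10 applies at level $j-1$. Summing over $\mathcal A$, we get

$$\frac\delta{8000}\le4\operatorname{irr}_\omega(\mathcal Q)+\sum_{A\in\mathcal A}\int_A\|F-F^*\|_1 . \tag{4}$$

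To bound the last sum, write

$$\omega-z_0=(\omega_{j-1}+u_j-z_0)+\sigma_jh_j+(\omega-\omega_j).$$

The first term is constant on products of cells of $\mathcal P_{j-1}$ and has norm at most $2\cdot4^j\delta$. The second contributes exactly $F^*_Y(x)$ to $F_Y(x)$, unless $x\in X$ and $h_j(X,Y)=0$. Hence $\|F(x)-F^*(x)\|_1\le e_1(x)+e_2(x)+e_3(x)$, where

$$\begin{aligned}
e_1(x)&=2\cdot4^j\delta\sum_Y\Bigl|\int_{U\cap Y}y_j(X)\,dy\Bigr|,\\
e_2(x)&=\delta\,\mu\{y:(x,y)\in I\},\\
e_3(x)&=\sum_Y\Bigl|\int_{U\cap Y}\varphi_{X,Y}\bigl((\omega-\omega_j)(x,y)\bigr)\,y_j(X)\,dy\Bigr|.
\end{aligned}$$

We integrate these terms over the union of $\mathcal A$, noting that $U$ depends on $A$ only through $j$.

The functions $y\mapsto y_j(X)$, for $X\in\mathcal P_{j-1}$, are orthonormal on each cell $Y$ with its normalized measure. By the Bessel and Cauchy–Schwarz inequalities,

$$\sum_X\Bigl|\int_{U\cap Y}y_j(X)\,dy\Bigr|\le\sqrt{m_{j-1}}\,\mu(Y).$$

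The classes with given $j(A)=j$ and $X(A)=X$ have total measure at most $2/m_{j-1}$. So the integral of $e_1$ is at most

$$\sum_{j\ge1}4^{j+1}\delta\,m_{j-1}^{-1/2}\le10^{-6}\delta.$$

By (3), the integral of $e_2$ is at most $3\cdot10^{-5}\delta$. Grouping the classes by $(j,X)$ shows that the integral of $e_3$ is at most $Z\le3\cdot10^{-6}\delta$.

The right side of (4) is therefore at most $7.4\cdot10^{-5}\delta$, while the left side equals $12.5\cdot10^{-5}\delta$. This is a contradiction. $\square$

Lemma 11 doubles the bound on the impure classes, so it cannot be iterated by itself. One more graph restores the original bound.

**Lemma 12.** *Let $1\le b\le N$, and regard $\sigma_b$ as a graph with real weights. If $\operatorname{irr}_{\sigma_b}(\mathcal Q)\le10^{-5}$ and $f_b\le1/20$, then $f_b\le1/40$.*

**Proof.** Let $x,x'$ lie in different cells of $\mathcal P_b$. Then $\sigma_b(x,\cdot)$ and $\sigma_b(x',\cdot)$ differ on a set of measure at least $1/4$. This follows from Lemma 8(2) if $x,x'$ share a cell of $\mathcal P_{b-1}$, and from Lemma 8(1) otherwise.

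For $Y\in\mathcal P_b$, put $F_Y(x)=\int_{U_b\cap Y}\sigma_b(x,y)\,dy$. The integrand is constant on $Y$, so (1) gives

$$\|F(x)-F(x')\|_1\ge2(0.25-0.1)=0.3.$$

Apply Lemma 10, with $F^*=F$ and $\delta=1$, to each class that is not $b$-pure. The groups are its intersections with the cells of $\mathcal P_b$. Summing over these classes gives $f_b\le800\operatorname{irr}_{\sigma_b}(\mathcal Q)<1/40$. $\square$

Our last lemma rounds the weights and provides the start of the induction.

**Lemma 13.** *Let $\Lambda$ and $C$ be as in Theorem 3, let $\varepsilon>0$ and $N\ge1$, and let $q$ be sufficiently large. For a partition $\mathcal Q$ with fewer than $\operatorname{tow}(N)$ classes, write $\mathcal Q'$ for its common refinement with $\mathcal P_0$.*

1. *We have $f_0(\mathcal Q')=0$ and $f_N(\mathcal Q')>1/20$.*
2. *For every symmetric $\omega:V\times V\to C$ there is a symmetric $\omega':V\times V\to\Lambda$, with any prescribed diagonal, such that for all such $\mathcal Q$,*
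$$\operatorname{irr}_{\omega'}(\mathcal Q)\le\varepsilon\quad\Longrightarrow\quad\operatorname{irr}_\omega(\mathcal Q')\le4m_0^2\varepsilon .$$

**Proof.** Clearly $f_0(\mathcal Q')=0$. By induction, $m_j/8\ge\operatorname{tow}(j)+1$, and hence $m_N\ge2m_0\operatorname{tow}(N)$. So $\mathcal Q'$ has at most $m_N/2$ classes, and its $N$-cores cover at most half of $V$. By (1), $f_N(\mathcal Q')>1/20$.

For each unordered pair of distinct vertices, independently choose $\omega'(x,y)\in\Lambda$ with mean $\omega(x,y)$. Put $\gamma=\varepsilon/(2\operatorname{tow}(N)^2)$. Apply Hoeffding's inequality in each coordinate, and take a union bound over the $4^n$ pairs $(S,T)$. The diagonal contributes only $O(n)$, so for large $q$ some outcome satisfies

$$\|\omega'(S,T)-\omega(S,T)\|\le\gamma n^2\qquad\text{for all }S,T.$$

Then $\operatorname{irr}_\omega(\mathcal Q)\le\operatorname{irr}_{\omega'}(\mathcal Q)+2\gamma|\mathcal Q|^2\le2\varepsilon$.

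Finally, if $A'\subseteq A$ and $B'\subseteq B$, the triangle inequality gives $\operatorname{irr}(A',B')\le2\operatorname{irr}(A,B)$. Passing to $\mathcal Q'$ therefore multiplies the irregularity by at most $2m_0^2$. $\square$

We can now prove the lower bounds. Put $\delta=10^6m_0^2\varepsilon$, so that $8m_0^2\varepsilon\le10^{-5}\delta$.

**Proof of Theorem 1(2).** Put $k=\lceil K/2\rceil$, $N_0=\lfloor10^{-7}\delta^{-2}\rfloor$ and $N=kN_0$. As $\varepsilon$ is small, we have $N_0\ge1$, $\delta\le1/4$ and $N=\Omega(K/\varepsilon^2)$.

For $1\le i\le k$, define a $\delta$-walk in $[0,1]$ as follows. Start at $1/2$ and take all $u_j=0$. Set $h_j=\delta$ if $(i-1)N_0<j\le iN_0$ and $|z_{j-1}-1/2|\le1/4$, and set $h_j=0$ otherwise. By Kolmogorov's inequality, all $N_0$ steps in this interval are nonzero except with probability at most $16N_0\delta^2\le10^{-5}$. Let $\omega^{(i)}$ be the realization given by Lemma 11 for this interval. All $k$ realizations are on the same set $V$.

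Consider the $2k-1\le K$ weighted graphs

$$\omega^{(i)}\quad(1\le i\le k),\qquad\tfrac12(1+\sigma_{iN_0})\quad(1\le i<k).$$

Round them to simple graphs by Lemma 13, and add an empty graph if $K$ is even.

Suppose that $\mathcal Q$ has fewer than $\operatorname{tow}(N)$ classes and irregularity at most $\varepsilon$ in each of these graphs. Then $\mathcal Q'$ has irregularity at most $10^{-5}\delta$ in each $\omega^{(i)}$, and in each $\sigma_{iN_0}$ with $i<k$. Starting from $f_0(\mathcal Q')=0$, apply Lemmas 11 and 12 alternately. We obtain $f_{iN_0}(\mathcal Q')\le1/40$ for every $i<k$, and finally $f_N(\mathcal Q')\le1/20$. This contradicts Lemma 13(1). $\square$

**Proof of Theorem 2(2).** Take the graphs $H_1,\dots,H_k$ of Theorem 1(2), with $k=\lfloor\log_2(K+1)\rfloor$. For $1\le l<2^k$, let $G_l$ consist of the pairs whose pattern of membership in $H_1,\dots,H_k$ is the binary expansion of $l$. Let the remaining $G_l$ be empty. These graphs are edge-disjoint, and each $H_i$ is a union of some of them. This proves the bound for unions. Since irregularity is subadditive, the bound also holds when the sum of the irregularities is at most $\varepsilon$. $\square$

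**Proof of the lower bound in Theorem 3.** Put $\rho=2\delta$. Consider martingales in $C$ given by finite rooted trees with two kinds of internal nodes:

- at a *free* node, the martingale makes any finitely supported move of mean zero;
- at a *marked* node $z$, it moves to $z\pm h$ with equal probabilities, where $\|h\|=\rho$.

Let $T$ be the number of marked moves made. Let $\psi(z)$ be the supremum of $\mathbb ET$ over all such martingales starting at $z$, and put $\psi^*=\sup_C\psi$. This is finite. Indeed, the square of a Euclidean norm is bounded on $C$, its mean does not decrease at a free move, and its mean increases by at least a fixed positive amount at a marked move.

Starting with a free move shows that $\psi$ is concave. Starting with a marked move shows that

$$\psi(z)\ge1+\tfrac12\bigl(\psi(z+h)+\psi(z-h)\bigr)$$

for $\|h\|=\rho$, and concavity extends this to $\|h\|\ge\rho$. Thus $\psi^*-\psi$ is a $\rho$-energy, and $\psi^*\ge R_\Lambda(\rho)$.

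Put $\theta=5\cdot10^{-6}$ and $N'=\lfloor\theta\psi^*\rfloor$. We may assume that $N'\ge1$. Choose a martingale with $\mathbb ET\ge(1-\theta)\psi^*$. After its $N'$-th marked move, the expected number of further marked moves is at most $\psi^*$. Hence

$$(1-\theta)\psi^*\le N'+\Pr(T\ge N')\,\psi^*,$$

so $\Pr(T\ge N')\ge1-10^{-5}$.

Merge each marked move with the free moves immediately before it into one stage. If a leaf is reached before the next marked node, take $h_j=0$ and stay at that leaf. The merged free moves have conditional mean zero. This gives a process $z'_0,\dots,z'_{N'}$ satisfying Definition 9 with parameter $\rho$, except possibly for the bound on the length of a step.

To obtain that bound, we insert some initial stages. Let $D$ be the diameter of $C$ and put $k=\lfloor D/(4\rho)\rfloor$. Take a segment in $C$ of length at least $D/2$. Let $w_0,\dots,w_k$ be the simple random walk along it, with steps of length $\rho$, starting at its midpoint. This walk cannot leave the segment. Define

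$$z_j=\tfrac12(w_j+z'_0)\quad(0\le j\le k),\qquad z_{k+j}=\tfrac12(w_k+z'_j)\quad(1\le j\le N').$$

The first $k$ steps have length $\delta$. A step with index $j>k$ has length at most $D/2<4(k+1)\delta\le4^j\delta$. So this is a $\delta$-walk of length $N=k+N'$, and all its $h_j$ are nonzero with probability at least $1-10^{-5}$.

Apply Lemma 11 with $a=0$ and $b=N$, and round the realization by Lemma 13. A partition with fewer than $\operatorname{tow}(N)$ classes and irregularity at most $\varepsilon$ would give both $f_N(\mathcal Q')\le1/20$ and $f_N(\mathcal Q')>1/20$. Therefore

$$M_\Lambda(\varepsilon)\ge\operatorname{tow}(N')\ge\operatorname{tow}\bigl(\theta R_\Lambda(2\delta)\bigr).$$

Since $R_\Lambda$ is nonincreasing, the theorem follows. $\square$

**Proof of Corollary 4.** For the first upper bound, use Theorem 2 with $\varepsilon=\eta/K$. For the first lower bound, use it with $\varepsilon=2\eta/K$ and $\lceil K/2\rceil$ graphs, and assign to these graphs the weights larger than $K/2$.

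For the second assertion, the energy $z^2/\rho^2$ on $[0,K]$ gives the upper bound. For the lower bound, apply Theorem 1 to one graph with $\varepsilon=\eta/K$, and give all its edges weight $K$. $\square$

**Proof of Corollary 5.** On the unit ball of $\ell_p^K$, the function $\|z\|_2^2/\rho^2$ is a $\rho$-energy. By Clarkson's inequality, so is $\|z\|_p^p/\rho^p$. Thus

$$R_\Lambda(\rho)\le\min\{\rho^{-p},K^{1-2/p}\rho^{-2}\}.$$

Conversely, for $\rho\le1$ put $k=\min\{K,\lfloor\rho^{-p}\rfloor\}$ and $r=\lfloor k^{-1/p}/\rho\rfloor\ge1$. Let $\Phi$ be a $\rho$-energy and let $b_1,\dots,b_K$ be the standard basis. Summing second differences shows that, when both points $z\pm r\rho b_i$ lie in the ball, one of them has energy at least $\Phi(z)+r^2$. Start at $0$ and apply this for $i=1,\dots,k$. We obtain

$$R_\Lambda(\rho)\ge kr^2\ge\tfrac18\min\{\rho^{-p},K^{1-2/p}\rho^{-2}\},$$

and Theorem 3 gives the first assertion.

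For the second, the square of an equivalent uniformly convex norm is uniformly convex on bounded sets. So for each $\rho$, a multiple of it is a $\rho$-energy on the whole unit ball, and Theorem 3 gives a uniform bound.

If there is no such norm, then by Enflo's theorem [3] the space has the finite tree property. That is, for some $\rho>0$ and every $N$, the unit ball contains a complete binary tree of depth $N$ in which each internal node is the midpoint of its children and is at distance at least $\rho$ from them. Its node set $\Lambda$ has $R_\Lambda(\rho)\ge N$. Hence $M_\Lambda(c\rho)\ge\operatorname{tow}(cN)$, which is unbounded. $\square$
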